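# A One-Identity Proof of the Privacy Leakage Bound for Federated Learning with Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL), an attacker can imitate a victim's model with the federated model or with a local model. The main theorem of Xiong, Cai, Takabi, and Li bounds the distances between these models by the differences between the clients' label distributions. The earlier proofs of such bounds that we know set up a recurrence and then solve it. In this paper, the theorem is read off from one telescoping identity, with the same hypotheses and constants. The identity is an instance of a classical device from numerical analysis, and each of its terms gives one term of the bound. An example shows that the bound is attained. Separately, we correct the convergence bound that the same authors state for their defense, 2DP-FL.**

***Index Terms*—Federated Learning, Non-i.i.d. Data, Privacy Leakage, Weight Divergence, Hybrid Argument**

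## I. Introduction

Federated learning [2] lets many devices train one model without pooling their data. The shared parameters still carry information about those data, and a participant who holds a good approximation of a victim's model can try to invert it. When the clients' data are not identically distributed, this raises a basic question: *how far can the victim's model be from the models that the attacker holds?*

Xiong *et al.* [1] answer this question in their main result, Theorem 2, and in its pairwise form, Theorem 3. Their argument separates the case of one local step from that of several. Across the two theorems, it derives a one-step inequality three times and unrolls it twice.

We use a different comparison. Instead of following two clients as they drift apart, we let one client take over the last $l$ steps of the other's training. Increasing $l$ by one changes a single step, and the cost of that change is a single term of the bound. This paper contains the following results:

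- Theorems 2 and 3 of [1] are proved together, at full strength, with no case distinction and no recurrence to solve.
- Both bounds are shown to be attained, for every number of clients and local steps.
- The convergence bound in [1, Theorem 6] is shown to need correction, and a corrected bound is proved.

Section II reviews earlier proofs, and Section III fixes the model. Section IV contains the whole proof of the main theorem. Section V treats 2DP-FL, Section VI gives examples, and Section VII concludes.

## II. Related Works

The closest predecessor of the theorem is due to Zhao *et al.* [3, Proposition 3.1], who compared the federated model with a centrally trained one. The constants $b^k$ and $g_{max}$ below, and the two elementary estimates that involve them, appear in their work. Wang *et al.* [4] bounded the same distance in terms of gradient divergence. The shortest proof of such a bound that we know is by Lucchetti and Völp [5, Proposition 5.4], for a common initial point and a constant bound on the gradient mismatch. The proofs in [1], [3], and [5] share one plan: add and subtract a gradient, obtain a scalar recurrence for the distance, and solve it by induction.

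The device used here is also known. In numerical analysis, writing a global error as a sum of transported local errors is called "Lady Windermere's fan" [6]. In cryptography, changing one step at a time is called a hybrid argument [7]. Our contribution is its application to the theorem of [1].

Section V uses the standard descent argument under the Polyak-Łojasiewicz (PL) inequality [8]. FL with noise in both directions of communication was analyzed in [9], [10], and we claim no new technique in that section.

## III. System Model & Problem Formulation

We use the model of [1], with $K$ clients, $C$ classes, and parameters $w\in\mathbb R^d$. Client $k$ has $n^k$ data points and label probabilities $p^k_i=p^k(y=i)$. The classifier gives class $i$ the probability $\mathcal F_i(x,w)$, and the gradient for that class is

$$g_i(w)=\nabla_w\mathbb E_{x|y=i}[\log\mathcal F_i(x,w)].$$

We keep the sign convention of [1]; the proof works for either sign. The local loss $L^k$ has gradient $\sum_i p_i^kg_i$. Hence one local step with learning rate $\eta>0$ is the map

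$$\Phi_k(w)=w-\eta\sum_{i=1}^C p^k_i\,g_i(w). \tag{1}$$

In round $T$, client $k$ starts from $w^k_{m(T-1)}$, takes $m\ge1$ steps $w^k_{t+1}=\Phi_k(w^k_t)$, and uploads $w^k_{mT}$. The server computes

$$w^f_{mT}=\sum_{k=1}^K P^k w^k_{mT}. \tag{2}$$

The starting points are arbitrary. They coincide after an ordinary broadcast, but they may differ if the server perturbs each client's copy.

**TABLE I. Notation**

| Notation | Definition |
|---|---|
| $P^k$ | Client weight $n^k/\sum_{u}n^u$ |
| $\alpha_i$ | Lipschitz constant of $g_i$ |
| $b^k$ | $1+\eta\sum_i p^k_i\alpha_i$ |
| $\Delta_{jk}$ | Label distance $\sum_i\lvert p^j_i-p^k_i\rvert$ |
| $g_{max}(w)$ | $\max_i\lVert g_i(w)\rVert$, as in [3] |
| $\Phi_k^l$ | $l$-fold composition of $\Phi_k$, with $\Phi_k^0$ the identity |

## IV. Privacy Leakage in Federated Learning

### A. The Leakage Bound

In [1], an attacker reconstructs an input with label $y$ as $\mathcal C^{-1}(y,w')$, where $\mathcal C^{-1}$ inverts the classifier and $w'$ stands in for the victim's parameter $w$. If $\mathcal C^{-1}(y,\cdot)$ is $\lambda$-Lipschitz, this substitution causes an error of at most $\lambda\|w-w'\|$. The task is therefore to bound distances between parameters.

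**Theorem 1** ([1, Theorems 2 and 3])**:** Suppose that each $g_i$ is $\alpha_i$-Lipschitz. For clients $j$ and $k$, put

$$B_{jk}=(b^k)^m\|w^j_{m(T-1)}-w^k_{m(T-1)}\|+\eta\Delta_{jk}\sum_{l=0}^{m-1}(b^k)^l\,g_{max}(w^j_{mT-1-l}).$$

Then

$$\|w^k_{mT}-w^j_{mT}\|\le B_{jk}\qquad\text{and}\qquad\|w^f_{mT}-w^j_{mT}\|\le\sum_{k=1}^K P^kB_{jk}. \tag{3}$$

*Proof:* By Eq. (1) and the triangle inequality, $\Phi_k$ is $b^k$-Lipschitz, so $\Phi_k^l$ is $(b^k)^l$-Lipschitz. Likewise,

$$\|\Phi_k(w)-\Phi_j(w)\|=\eta\Big\|\sum_i(p^j_i-p^k_i)g_i(w)\Big\|\le\eta\Delta_{jk}\,g_{max}(w). \tag{4}$$

Write $t=mT$. We have the identity

$$
\begin{aligned}
w^k_t-w^j_t={}&\Big[\Phi_k^m(w^k_{t-m})-\Phi_k^m(w^j_{t-m})\Big]\\
&+\sum_{l=0}^{m-1}\Big[\Phi_k^l\big(\Phi_k(w^j_{t-1-l})\big)-\Phi_k^l\big(\Phi_j(w^j_{t-1-l})\big)\Big],
\end{aligned}\tag{5}
$$

because the $l$-th summand is $z_{l+1}-z_l$ for $z_l=\Phi_k^l(w^j_{t-l})$, and the first bracket is $w^k_t-z_m$.

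The first bracket has norm at most $(b^k)^m\|w^k_{t-m}-w^j_{t-m}\|$. By Eq. (4), the $l$-th summand has norm at most $(b^k)^l\eta\Delta_{jk}\,g_{max}(w^j_{t-1-l})$. These are the terms of $B_{jk}$, which proves the first inequality. The second follows from $w^f_t-w^j_t=\sum_kP^k(w^k_t-w^j_t)$. ■

The point $z_l$ is the model obtained when client $k$ performs the last $l$ steps of client $j$'s round. This explains the shape of the bound. Changing who performs one step costs at most $\eta\Delta_{jk}g_{max}$, evaluated on the victim's trajectory. Each of the $l$ remaining steps then multiplies that cost by at most $b^k$.

### B. Comparison with the Recurrence Proof

The recurrence argument in [5] is already short, and it can be adapted to Theorem 1. The saving over it is therefore smaller than the saving over [1]. Both arguments need the Lipschitz estimate and a mismatch bound such as Eq. (4). The recurrence argument must then split the difference of two updates, form an inequality between successive distances, and verify its solution. Eq. (5) replaces these three steps. The only fact about iteration that remains is that Lipschitz constants multiply under composition.

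The identity also loses less information. The same proof gives Theorem 1 with each $(b^k)^l$ replaced by the Lipschitz constant $\operatorname{Lip}(\Phi_k^l)$, whereas the one-step recurrence gives $\operatorname{Lip}(\Phi_k)^l$.

The gap can be exponential. On $\mathbb R$, take $\Phi(w)=w+h(w)$, where $h$ is smooth and nondecreasing, equals $1$ on $(-\infty,0]$, and equals $2$ on $[1,\infty)$. Every orbit meets $(0,1)$ at most once, and $\Phi'=1$ elsewhere. The chain rule gives $\operatorname{Lip}(\Phi^l)\le\operatorname{Lip}(\Phi)$ for all $l$, while $\operatorname{Lip}(\Phi)^l\ge2^l$.

## V. Convergence of 2DP-FL

This section is independent of Theorem 1. The defense 2DP-FL adds noise at both the clients and the server. Its convergence analysis in [1] uses full gradients without clipping, that is, the update

$$w_{t+1}=\sum_{k=1}^KP^k\,\Phi_k(w_t+\xi^k_t)+N_t. \tag{6}$$

Here $w_0$ is fixed and norms are Euclidean. The server noise satisfies $\mathbb E\|\xi_t^k\|^2\le s^2$. The aggregated client noise satisfies $\mathbb E\|N_t\|^2\le\sigma^2$ and has mean zero given $w_t,\xi^1_t,\dots,\xi^K_t$. In [1], $\sigma^2=\omega^2T\log(1/\delta)/\epsilon^2$.

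Let $L=\sum_kP^kL^k$ have minimum $L^*$, and put $f=L-L^*$ and $C_0=f(w_0)$. Assume that each $\nabla L^k$ is $\mu$-Lipschitz and that the PL inequality $2\tau f\le\|\nabla f\|^2$ holds with $0<\tau\le\mu$. We omit the further assumptions of strong convexity and bounded gradients in [1], which cannot both hold on all of $\mathbb R^d$. Set

$$\rho=1-\tau\eta(2-\mu\eta).$$

For $\eta>2/\mu$, the bound in [1, Eq. (24)] is $G^2/(2\tau)$ plus nonnegative terms, where $G$ is the assumed gradient bound. It follows at once from that assumption, since $f\le\|\nabla f\|^2/(2\tau)$.

For $0<\eta\le2/\mu$, the bound in [1, Eq. (23)] reads

$$\mathbb Ef(w_T)\le\rho^TC_0-\frac{\mu\sigma^2}{2(1-\rho)}.$$

The right side is undefined at $\eta=2/\mu$. For smaller $\eta$ it is negative when $C_0=0$ and $\sigma>0$, so the inequality fails. Section VI-B shows that changing the sign is not enough, because the server noise must also appear.

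**Theorem 2:** Let $0<\eta<2/\mu$, so that $0\le\rho<1$. Then

$$\sqrt{\mathbb Ef(w_T)}\le\sqrt{\rho^TC_0+\frac{\mu\sigma^2}{2(1-\rho)}}+\sqrt{\frac\mu2}\,\frac{(1+\eta\mu)s}{1-\sqrt\rho}. \tag{7}$$

*Proof:* Smoothness gives

$$f(w+h)\le f(w)+\langle\nabla f(w),h\rangle+\tfrac\mu2\|h\|^2. \tag{8}$$

Taking $h=-\eta\nabla f(w)$ and using the PL inequality gives $f(w-\eta\nabla f(w))\le\rho f(w)$. Taking $h=-\nabla f(w)/\mu$ and using $f\ge0$ gives $\|\nabla f\|^2\le2\mu f$. Substituting the latter into Eq. (8) yields

$$\sqrt{f(w+h)}\le\sqrt{f(w)}+\sqrt{\mu/2}\,\|h\|.$$

Put $r_t=\sqrt{\mathbb Ef(w_t)}$, $c=\sqrt{\mu/2}\,(1+\eta\mu)s$, and $v=\mu\sigma^2/2$. Each $\Phi_k$ is $(1+\eta\mu)$-Lipschitz. Hence all iterates are square-integrable, and $u_t=w_{t+1}-N_t$ lies within $(1+\eta\mu)\sum_kP^k\|\xi_t^k\|$ of $w_t-\eta\nabla f(w_t)$. Minkowski's inequality gives $\sqrt{\mathbb Ef(u_t)}\le\sqrt\rho\,r_t+c$. Now apply Eq. (8) at $u_t$ with $h=N_t$. The linear term has mean zero, so

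$$r_{t+1}^2\le(\sqrt\rho\,r_t+c)^2+v.$$

Let $a_t=\sqrt{\rho^tC_0+v/(1-\rho)}$ and $D=c/(1-\sqrt\rho)$. Then $r_0\le a_0$, $a_{t+1}^2=\rho a_t^2+v$, and $\sqrt\rho\,D+c=D$. If $r_t\le a_t+D$, then

$$r_{t+1}^2\le(\sqrt\rho\,a_t+D)^2+v=a_{t+1}^2+2D\sqrt\rho\,a_t+D^2\le(a_{t+1}+D)^2.$$

Eq. (7) follows by induction. ■

When $s=0$, Theorem 2 is exactly [1, Eq. (23)] with the sign of its last term corrected.

## VI. Examples

### A. Equality in Theorem 1

Take $d=1$, $C=2$, $T=1$, and constants $\alpha,\beta>0$. Set

$$g_1(w)=-\alpha w-\beta,\qquad g_2(w)=-\alpha w+\beta,\qquad p^k=\Big(\frac{1+\theta_k}2,\frac{1-\theta_k}2\Big),$$

with $\theta_k\in[0,1]$ and starting points $w^k_0\ge0$. For the victim, take $\theta_j=0$ and $w^j_0=0$. Then $b^k=b=1+\eta\alpha$, $\Delta_{jk}=\theta_k$, and $\Phi_k(w)=bw+\eta\theta_k\beta$. The victim stays at $0$, where $g_{max}=\beta$. Therefore

$$w^k_m-w^j_m=b^mw^k_0+\eta\theta_k\beta\sum_{l=0}^{m-1}b^l=B_{jk}.$$

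All these differences are nonnegative, so both inequalities in Eq. (3) are equalities. This holds for every $K$, $m$, $\eta$, and choice of client weights.

The example can be realized by a classifier. All iterates lie in some interval $[0,R]$. Outside it, let each $g_i$ return to zero with slope $\pm\alpha$ and then stay at zero. The new $g_i$ is $\alpha$-Lipschitz with compact support, so it has an everywhere negative antiderivative $\ell_i$. Let $x=i$ whenever $y=i$, and set $\mathcal F_i(i,w)=e^{\ell_i(w)}$ and $\mathcal F_{3-i}(i,w)=1-e^{\ell_i(w)}$. This classifier has class gradients $g_1$ and $g_2$.

### B. Effect of Server Noise

In Eq. (6), take $K=d=1$ and $L(w)=\mu w^2/2$. Let all noises be independent and centered, with $\mathbb E\xi_t^2=s^2$. Then $w_{t+1}=(1-\eta\mu)(w_t+\xi_t)+N_t$, so

$$\mathbb Ef(w_{t+1})\ge\tfrac\mu2(1-\eta\mu)^2s^2.$$

For $\eta\ne1/\mu$, no bound independent of $s$ can hold. In particular, the server noise does change the federated model, contrary to [1, Theorem 4].

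## VII. Conclusion

The privacy leakage bound of Xiong *et al.* follows from one telescoping identity, obtained by handing the steps of a training round from one client to another. The proof keeps the original hypotheses and constants, and the bound is attained. Their separate convergence bound for 2DP-FL needs a change of sign and a term for the server noise, both of which Theorem 2 supplies.
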